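\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Normal}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\calT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Price of Adaptive Design in Linear Regression\\ with Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a fixed design, a linear function of a regression parameter can be estimated to within $O(\sqrt{\log(1/\delta)})$ standard errors with probability $1-\delta$, whatever the dimension. Under an adaptive design this multiplier is larger. We determine its minimax order, at a prescribed standard error, when the covariates are chosen from $K$ actions in $\R^d$, as in linear bandits. Up to universal constants, its square is $L+\sqrt{dL}$, where $L=\log\binom{K-1}{d-1}+\log(1/\delta)$. Least squares attains this order when $K\ge 2d$, and an estimator built from clipped control variates attains it otherwise. The lower bound applies to every estimator, including those that know the sampling rule. Both upper bounds rest on a geometric result: one short list of vectors contains a near-optimal solution of a least-squares problem for every choice of weights.
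\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning algorithms often decide what to measure next on the basis of what they have already seen. This saves samples, but it makes the covariates depend on the noise, and the usual error bounds for regression no longer apply. The bounds that replace them are wider by a factor that grows with the dimension. Several algorithms for linear bandits therefore work in phases, or set data aside, in order to keep using fixed-design intervals \citep{Auer2002,Chu2011,Soare2014}.

To state the problem, let $a_1,\dots,a_K$ be \emph{actions} that span $\R^d$. At each time $t=1,2,\dots$, an index $I_t$ is chosen using the past, and we observe
\begin{equation}
Y_t=\ip{a_{I_t}}{\theta}+\varepsilon_t ,
\label{eq:model}
\end{equation}
where $\theta\in\R^d$ is unknown and the noise is $1$-sub-Gaussian. The target is $\mu=\ip{x}{\theta}$ for a fixed $x\neq0$. Let $N_i(t)$ be the number of pulls of action $i$ up to time $t$, and put
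\[
V_t=\sum_{i=1}^K N_i(t)\,a_ia_i^\top,\qquad \sigma_t^2=x^\top V_t^{+}x,
\]
with $\sigma_t=\infty$ if $x$ is not in the range of $V_t$. If the design is fixed in advance, least squares has error at most $\sigma_t\sqrt{2\log(2/\delta)}$ with probability $1-\delta$. The \emph{price of adaptivity} is the number that must replace $2\log(2/\delta)$ when it is not.

For unrestricted covariates the price is of order $d\log t$ \citep{AbbasiYadkori2011,Khamaru2021,Lattimore2023}. The lower bounds in these works do not limit the number of distinct covariates, so they leave the case of a finite action set open. In particular, they do not say whether a better estimator can avoid the factor $d$ when $K$ is proportional to $d$, or what takes the place of $\log t$.

We settle both questions. Let $\beta(d,K,\delta)$ be the price paid by the best estimator, for the worst action set and design, at a prescribed standard error (Definition~\ref{def:price}). We prove that, for all $K\ge d\ge1$ and $\delta\le1/10$,
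\begin{equation}
\beta(d,K,\delta)\asymp L+\sqrt{dL},\qquad L=\log\binom{K-1}{d-1}+\log\frac1\delta .
\label{eq:main}
\end{equation}
Table~\ref{tab:regimes} spells out this formula. The price grows with each action beyond the first $d$, and any constant fraction of additional actions makes the factor $d$ unavoidable. The sample size does not appear. If the standard error is not prescribed, it is enough to add one iterated logarithm to $L$.

\begin{table}[h]
\centering
\caption{Order of the price of adaptivity for fixed $\delta$ and $d\ge2$.}
\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
Number of actions & $K=d$ & $K=d+r$, \ $1\le r\le d$ & $K\ge 2d$\\
\midrule
$\beta(d,K,\delta)$ & $\sqrt d$ & $\sqrt{d\,r\log(ed/r)}$ & $d\log(K/d)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} compares \eqref{eq:main} with earlier results. Section~\ref{sec:wls} sets up the problem and states the geometric theorem, from which Section~\ref{sec:upper} derives two time-uniform upper bounds. Section~\ref{sec:price} gives the lower bounds and the main theorem, and Section~\ref{sec:discussion} considers its limitations. All proofs are in the Supplement. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

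\section{Related Work}
\label{sec:related}

Least squares under adaptive designs was studied by \citet{LaiWei1982}. Finite-sample bounds usually come from the method of mixtures \citep{Ville1939,Robbins1970,delaPena2004}. For bounded covariates, \citet{AbbasiYadkori2011} obtain a price of order $d\log t+\log(1/\delta)$. For a finite action set and a sufficiently large horizon $n$, \citet[Theorem~8]{LattimoreSzepesvari2017} obtain order $d\log(d\log n)+\log(1/\delta)$. For multi-armed bandits, where $K=d$, \citet{KaufmannKoolen2021} project a joint confidence region, which costs one iterated logarithm per arm. Each of these bounds is at least linear in $d$ and contains a term in which $d$ multiplies a function of the sample size.

Least squares can pay a price of order $d$ even when $K=d$ \citep[Chapter~20]{LattimoreSzepesvari2020}. \citet{Vakili2021} asked whether the corresponding inflation is necessary in kernel regression. \citet{Lattimore2023} showed that the bound of \citep{AbbasiYadkori2011} cannot be improved in general in continuous time, and \citet{Khamaru2021} proved a minimax lower bound of order $d\log n$ for the normalised mean squared error. Our lower bounds share with Lattimore's the aim of making $\sigma_t$ small while two hypotheses remain indistinguishable. \citet{Lin2023} reduce the price by limiting the number of adaptively chosen coordinates, whereas we allow arbitrary adaptivity. \citet{Madhow2023} meet a similar gap in offline policy evaluation. They use, as we do, one stream of independent observations per action.

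On the geometric side, weighted least-squares solutions lie in the convex hull of the basic solutions \citep{BenTal1990}, and in dimension $r$ some basic solution is optimal within a factor $r+1$ \citep{Derezinski2017}. We need a factor close to one from a list of comparable logarithmic size. The packing step in our proof is the classical argument with Macbeath regions \citep{Ewald1970}.

\section{Adaptive designs and weighted least squares}
\label{sec:wls}

We first define the price of adaptivity and write $\sigma_t$ as the value of two weighted least-squares problems. We then show that such problems have few essentially different solutions.

\subsection{Background}

Each action has its own stream of i.i.d.\ noise variables, which satisfy $\E e^{\lambda\varepsilon}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. The streams are independent, and their laws are unknown and may differ. The $n$th pull of an action uses the $n$th variable of its stream. A \emph{design} consists of a rule for choosing $I_t$ from the past, possibly with independent randomisation, and a stopping time $\tau$. Its \emph{transcript} is $(I_t,Y_t)_{t\le\tau}$.

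\begin{definition}[Price of adaptivity]
\label{def:price}
The price $\beta(d,K,\delta)$ is the infimum of all $b>0$ with the following property. For any $K$ actions spanning $\R^d$, any $x\ne0$, any $v>0$ and any design, there is a function $\widehat\mu$ of the transcript such that, for all $\theta$ and all noise laws,
\[
\Pr\big(\tau<\infty,\ \sigma_\tau^2\le v,\ |\widehat\mu-\mu|>\sqrt{bv}\,\big)\le\delta .
\]
\end{definition}

The definition allows the estimator to depend on the design. Our lower bounds hold in this generality, while our estimators do not use this knowledge.

When $\sigma_t<\infty$, we have the two representations
\begin{align}
\sigma_t^2&=\min\Big\{\sum_i u_i^2/N_i(t)\ :\ u\in\R^K,\ \sum_i u_ia_i=x\Big\},\label{eq:primal}\\
\sigma_t^{-2}&=\min\Big\{\sum_i N_i(t)\ip{a_i}{\phi}^2\ :\ \phi\in\R^d,\ \ip{x}{\phi}=1\Big\},\label{eq:dual}
\end{align}
with $0/0=0$. Indeed, the product of the two objectives is at least one by the Cauchy--Schwarz inequality, and the stated values are attained at $u_i=N_i(t)\ip{a_i}{V_t^+x}$ and $\phi=V_t^+x/\sigma_t^2$. The feasible sets have dimensions $K-d$ and $d-1$, and they do not depend on the data. Adaptivity enters only through the weights.

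\subsection{One list for all weights}

For $w\in[0,\infty]^K$, write $\|u\|_w^2=\sum_iw_iu_i^2$, with $\infty\cdot0=0$. Put $\kappa(r)=r\log(eK/r)$ for $1\le r\le K$, and $\kappa(0)=0$.

\begin{theorem}[Universal list]
\label{thm:list}
Let $F\subseteq\R^K$ be an affine subspace of dimension $r$, and let $\epsilon\in(0,1]$. There is a finite set $\calU\subset F$ with $\log|\calU|\le C\big(\kappa(r)+r\log(1/\epsilon)\big)$ such that
\[
\min_{u\in\calU}\|u\|_w^2\le(1+\epsilon)\inf_{u\in F}\|u\|_w^2\qquad\text{for all }w\in[0,\infty]^K .
\]
\end{theorem}

The size of the list depends neither on the range of the weights nor on any condition number of $F$. The proof considers the cells into which the coordinate hyperplanes divide $F$. Given $w$, we set coordinates to zero by minimising $\|u\|_w^2$ plus a penalty on the remaining dimension. The resulting point is near-optimal, and it is central in its cell, in the sense that a symmetric neighbourhood of it fills a substantial fraction of the cell's volume. Centrality does not involve $w$, and a packing argument gives a small net of central points.

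\section{Mixtures and control variates: time-uniform upper bounds}
\label{sec:upper}

Applying Theorem~\ref{thm:list} to \eqref{eq:dual} gives a bound for least squares. Applying it to \eqref{eq:primal} leads to a different estimator, which is better when $K-d$ is small.

\subsection{Least squares}

Let $\widehat\theta_t=V_t^+\sum_{s\le t}a_{I_s}Y_s$.

\begin{theorem}[Least squares with $K$ actions]
\label{thm:ls}
Let $v>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$ such that $\sigma_t^2\le v$,
\[
|\ip{x}{\widehat\theta_t}-\mu|\le C\sqrt{v\,\big(\kappa(d-1)+\log(2/\delta)\big)} .
\]
\end{theorem}

The proof uses the method of mixtures. The usual Gaussian mixing distribution, which produces the term $\log\det V_t$, is replaced by a discrete one. It is supported on differences between the lists of Theorem~\ref{thm:list} at successive accuracies, as in Dudley's chaining argument \citep{Dudley1967}. Only conditional sub-Gaussianity of the noise is needed here.

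\subsection{Clipped control variates}

Every $u$ that is feasible in \eqref{eq:primal} expresses $\mu$ as the sum of the $K$ means $u_i\ip{a_i}{\theta}$. An adaptive design can bias all $K$ sample means in the same direction. We therefore estimate each mean by a statistic that settles quickly on an unbiased limit.

\begin{proposition}[A stable estimator of a mean]
\label{prop:stable}
Let $s,\Lambda>0$. There are statistics $\widehat m_n=\widehat m_n(Z_1,\dots,Z_n)$, equal to a final value $\widehat m_\infty$ from a deterministic index onwards, such that
\[
|\widehat m_n-\widehat m_\infty|\le 2\Lambda s^2/n\qquad\text{for all }n\ge1 .
\]
If the $Z_n$ are i.i.d.\ with mean $m$ and $Z_1-m$ is $s$-sub-Gaussian, then also
\[
\E e^{\lambda(\widehat m_\infty-m)}\le e^{4\lambda^2/\Lambda^2}\qquad\text{for all }|\lambda|\le\Lambda .
\]
\end{proposition}

The estimator is updated when the sample size doubles. The update is a clipped half-difference between the estimates from the new and the old half of the data. This difference is symmetric, so after clipping it is still a control variate with mean exactly zero, even for skewed noise. The limits $\widehat m_\infty$ for different actions are independent and do not depend on the design. A union bound over the list $\calU$ then gives the following result.

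\begin{theorem}[Few additional actions]
\label{thm:cv}
Let $v>0$, $\delta\in(0,1)$ and $\ell=\kappa(K-d)+\log(2/\delta)$. There are estimators $\widehat\mu_t$, not depending on the design, such that with probability at least $1-\delta$, for all $t$ such that $\sigma_t^2\le v$,
\[
|\widehat\mu_t-\mu|\le C\sqrt{v\,\big(\ell+\sqrt{K\ell}\,\big)} .
\]
\end{theorem}

\section{The price of adaptivity}
\label{sec:price}

We now show that the better of Theorems~\ref{thm:ls} and~\ref{thm:cv} cannot be improved. All lower bounds use standard Gaussian noise and deterministic designs.

\subsection{Lower bounds}

The starting point is a pair of priors that the design confuses with small but controlled probability.

\begin{proposition}[Basic instance]
\label{prop:seed}
Let $D\ge1$, $\ell\ge\log4$ and $\eta>0$, and let the actions be the standard basis of $\R^D$. There are a direction $y$, numbers $y_0\in\R$ and $v,\Delta>0$, finitely supported priors $\pi_+,\pi_-$ on $\R^D$, and an almost surely finite design, such that
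\[
\Delta^2\ge c\,v\big(\ell+\sqrt{D\ell}\,\big),\qquad \pm\big(\ip{y}{\zeta}-y_0\big)\ge\Delta\ \text{ for all $\zeta$ in the support of }\pi_\pm .
\]
Moreover, write $Q_\pm$ for the law of the transcript under $\pi_\pm$, and $\sigma$ for the final standard error in direction $y$. Then:
\begin{enumerate}
\item[(i)] $\int_{\{\sigma^2\le v\}}\min(dQ_+,dQ_-)\ge e^{-\ell}$.
\item[(ii)] The design can be continued for a bounded number of pulls so that, for the longer transcript, the event $\{\sigma^2\le v,\ |\log(dQ_+/dQ_-)|\le\eta\}$ has probability at least $e^{-\ell}/5$ under $(Q_++Q_-)/2$.
\end{enumerate}
\end{proposition}

One prior shifts about $\sqrt{D\ell}$ random coordinates, as in lower bounds for sparse linear functionals \citep{Collier2017}. Auxiliary coordinates tell the design which ones are shifted, and it stops sampling those. Under the other prior nothing is shifted, and the auxiliary coordinates make false reports at matching frequencies.

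We call the event in (ii) a \emph{tie}. Linear dependence among the actions lets the design choose the sign and size of the coefficient with which $\ip{y}{\zeta}$ enters the unresolved part of the target. The choice of size lets it wait through $M$ scales for a tie, under a multiscale prior of the kind used by \citet{DuchiHaque2024}. The choice of sign lets it align the ties of $m$ separate copies, so that their errors add linearly.

\begin{proposition}[Amplification]
\label{prop:amplify}
Let $D,m\ge1$ and $M\ge60$ be integers, let $\delta\le1/10$, and put $\ell=\log(M/15)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $K-d\ge2mM$ and $d\ge m(D+2)$, where $d\ge D+1$ suffices if $m=1$;
\item[(b)] $K-d\ge m$ and $d\ge m(D+1+2M)$.
\end{enumerate}
Then $\beta(d,K,\delta)\ge c\,m\big(\ell+\sqrt{D\ell}\,\big)$.
\end{proposition}

\subsection{The minimax order and a confidence sequence}

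Suitable choices of $D$, $m$ and $M$ match the bounds of Section~\ref{sec:upper} in every regime.

\begin{theorem}[Price of adaptivity]
\label{thm:main}
For all $K\ge d\ge1$ and $\delta\in(0,1/10]$, with $L=\log\binom{K-1}{d-1}+\log(1/\delta)$,
\[
c\,\big(L+\sqrt{dL}\,\big)\le\beta(d,K,\delta)\le C\,\big(L+\sqrt{dL}\,\big).
\]
The upper bound is attained by least squares if $K\ge2d$, and by the estimator of Theorem~\ref{thm:cv} if $K<2d$.
\end{theorem}

For fixed $\delta$, the price is therefore $o(d)$ if and only if $K-d=o(d)$. Since both upper bounds hold uniformly in time, the prescribed level $v$ can be removed.

\begin{corollary}[Confidence sequence]
\label{cor:cs}
In the setting of Theorem~\ref{thm:main}, let $L_t=L+\log(1+|\log\sigma_t|)$. There are estimators $\widehat\mu_t$ such that, under every design,
\[
\Pr\Big(|\widehat\mu_t-\mu|\le C\sigma_t\big(L_t+\sqrt{dL_t}\,\big)^{1/2}\ \text{ for all $t$ with }\sigma_t<\infty\Big)\ge1-\delta .
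\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

We have determined the price of adaptive design as a function of the dimension, the number of actions and the confidence level. The result concerns the worst action set of each size, and particular action sets can be easier. It also places no limit on the sample size. The designs in Proposition~\ref{prop:amplify} are very long when $M$ is large, and over a short horizon $n$ the bound $d\log n$ may be smaller than \eqref{eq:main}. We have not determined the joint dependence on $n$ and $K$, and we do not claim that the iterated logarithm in Corollary~\ref{cor:cs} enters in the best possible way.

Theorem~\ref{thm:ls} applies to ordinary least squares, with the lists used only in its analysis. The estimator of Theorem~\ref{thm:cv} searches a list whose size is exponential in $K-d$, and it relies on the noise being i.i.d.\ within each action. An efficient version, an extension to martingale noise, and sharp constants remain open.

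\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\Large\bf Supplement}\end{center}

Section~\ref{supp:background} lists the standard facts that we use, Section~\ref{supp:secondary} collects auxiliary results for the lower bounds, and Section~\ref{supp:proofs} proves the results of the main text.

\section{Additional background}
\label{supp:background}

\paragraph{Ville's inequality \citep{Ville1939}.} A nonnegative supermartingale with initial value one ever reaches $1/\delta$ with probability at most $\delta$.

\paragraph{Vaaler's theorem \citep{Vaaler1979}.} Every $k$-dimensional linear subspace of $\R^n$ meets $[-1,1]^n$ in a set of $k$-dimensional volume at least $2^k$.

\paragraph{Sign vectors.} For $1\le r\le K$, any $K$ affine functions on $\R^r$ take at most $\sum_{j\le r}2^j\binom Kj\le(2eK/r)^r$ sign vectors in $\{-,0,+\}^K$. This follows from the recursion $f(K,r)\le f(K-1,r)+2f(K-1,r-1)$ for their maximal number.

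\paragraph{Bretagnolle--Huber inequality \citep[Chapter~14]{LattimoreSzepesvari2020}.} Any two probability measures satisfy $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

\section{Secondary results}
\label{supp:secondary}

\subsection{Overshoot and overlap}

\begin{lemma}
\label{lem:overshoot}
A random walk with $\Normal(\nu,s^2)$ steps starts inside an open interval, possibly a half-line. Given that it leaves the interval, its overshoot at the first exit is stochastically at most $s|G|+|\nu|$, where $G\sim\Normal(0,1)$.
\end{lemma}

\begin{proof}
Condition on the exit time, the side of exit and the previous position. The overshoot then has the law of $s(G-a)$ given $G\ge a$, for some $a\ge-|\nu|/s$. If $a\ge0$, it is dominated by $s|G|$, because the Gaussian hazard rate is increasing. If $a<0$, the law of $G$ given $G\ge a$ is dominated by that of $|G|$, and $-sa\le|\nu|$.
\end{proof}

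\begin{lemma}
\label{lem:overlap}
Let $p,q$ be probability densities with $\int p^2/q\le B$. For every event $A$, $\int_A\min(p,q)\ge(\int_Ap)^2/(2B)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\Big(\int_Ap\Big)^2\le\int_A\frac{pq}{p+q}\ \int\frac{p(p+q)}{q}\le(B+1)\int_A\min(p,q),
\]
and $B\ge1$.
\end{proof}

\subsection{Ideal experiments}
\label{supp:ideal}

With Gaussian noise, each of the following changes can be made at arbitrarily small cost in total variation.

\begin{enumerate}
\item[(R)] \emph{Exact reading.} If the means of some actions lie in a known finite set, enough pulls identify them with arbitrarily small error probability. We call this \emph{reading} them. We may then let the design use the true values and append these to the transcript. Given the values, the observations used for reading carry no further information.
\item[(P)] \emph{Small perturbations.} If a design stops almost surely under $\theta$, the law of its transcript is continuous at $\theta$ in total variation. To see this, choose $n$ such that $\Pr_\theta(\tau>n)$ is small, and apply Pinsker's inequality to the first $n$ steps.
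\item[(F)] \emph{Diffuse priors.} For $\Sigma$ positive definite, the distance between $\Normal(z,\Gamma^2\Sigma)$ and $\Normal(0,\Gamma^2\Sigma)$ tends to zero as $\Gamma\to\infty$, uniformly over bounded $z$.
\end{enumerate}
We use these a bounded number of times, conditionally on latent variables that take finitely many values. The joint law of the latent variables and the transcript therefore also changes by an arbitrarily small amount. The modified experiment is called \emph{ideal}.

\section{Proofs}
\label{supp:proofs}

\subsection{Proof of Theorem~\ref{thm:list}}

The claim is trivial if $r=0$ or $0\in F$, so assume otherwise. It suffices to treat $w\in(0,\infty)^K$. For general $w$, truncate its entries to $[1/n,n]$. One element of the finite list works for infinitely many $n$, and for each $u$ the truncated norms converge to $\|u\|_w$.

A \emph{flat} is a nonempty set of the form $F\cap\{u_i=0\text{ for all }i\in S\}$. The \emph{cell} $P(q)$ of $q\in F$ is the set of points of $F$ with the same sign vector as $q$. Let $F_0$ be the direction space of $F$, and put
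\[
B(q)=\{z\in F_0:\ |z_i|\le|q_i|\text{ for all }i\},\qquad A=\Big(\frac{eK}{\epsilon r}\Big)^{4r}.
\]
Then $q+sB(q)\subseteq P(q)$ for $0<s<1$. Call $q$ \emph{central} if $P(q)=\{q\}$ or $\vol P(q)\le A\vol B(q)$, where volumes are taken in the dimension of $P(q)$. The ratio of these volumes does not depend on the choice of inner product, so centrality does not involve any weights.

\paragraph{Step 1: a penalised minimiser.}
Fix $w$, rescaled so that $\min_F\|u\|_w^2=r/\epsilon$. Among the finitely many flats, choose $G$ to minimise
\[
\min_{u\in G}\|u\|_w^2+\dim G .
\]
Let $q$ be the minimiser of $\|\cdot\|_w$ on $G$, and let $k=\dim G$. Comparison with the flat $F$ gives
\begin{equation}
\|q\|_w^2\le r/\epsilon+r=(1+\epsilon)\min_F\|u\|_w^2\le 2K/\epsilon .
\label{eq:qenergy}
\end{equation}
Equip the direction space $G_0$ of $G$ with the inner product of $\|\cdot\|_w$, and write $|\cdot|$ for its norm. Let $b_i\in G_0$ represent the functional $z\mapsto\sqrt{w_i}\,z_i$. Then $\sum_ib_ib_i^\top$ is the identity on $G_0$.

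If $b_i\ne0$, then $G\cap\{u_i=0\}$ is a flat of dimension $k-1$. Since $q$ is $w$-orthogonal to $G_0$, the minimum of $\|u\|_w^2$ on that flat is $\|q\|_w^2+w_iq_i^2/|b_i|^2$. The choice of $G$ therefore implies
\begin{equation}
\sqrt{w_i}\,|q_i|\ge|b_i|\qquad\text{for all }i .
\label{eq:deep}
\end{equation}
In particular, a coordinate that vanishes at $q$ vanishes on all of $G$. Also $P(q)\subseteq G$, so $P(q)$ is a relatively open subset of $G$.

\paragraph{Step 2: this point is central.}
We may assume $k\ge1$. By \eqref{eq:deep}, $B(q)$ contains the set $\{z\in G_0:\|Tz\|_\infty\le1\}$, where $T$ has rows $b_i/|b_i|$ for the nonzero $b_i$. The map $T$ is injective and $\operatorname{tr}(T^\top T)\le K$, so $\det(T^\top T)\le(K/k)^k$. Vaaler's theorem gives
\begin{equation}
\vol B(q)\ge2^k(k/K)^{k/2}.
\label{eq:volB}
\end{equation}

Next let $u=q+z\in P(q)$. Then $u_iq_i\ge0$ for all $i$, and $\sum_iw_iq_iu_i=\|q\|_w^2$ by orthogonality. Using \eqref{eq:deep} and \eqref{eq:qenergy},
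\[
\sum_i|b_i|\,|\ip{b_i}{z}|\le\sum_iw_i|q_i|\big(|u_i|+|q_i|\big)=2\|q\|_w^2\le4K/\epsilon .
\]
By the Cauchy--Binet formula, some set $S$ of $k$ indices has $\det\big((b_i)_{i\in S}\big)^2\ge\binom Kk^{-1}$. By Hadamard's inequality, the vectors $(|b_i|\,b_i)_{i\in S}$ then have determinant at least $\binom Kk^{-1}$ in absolute value. Keeping only these $k$ terms places $P(q)-q$ inside a cross-polytope, whence
\begin{equation}
\vol P(q)\le\binom Kk\frac{(8K/\epsilon)^k}{k!}.
\label{eq:volP}
\end{equation}
Combining \eqref{eq:volB} and \eqref{eq:volP} with $\binom Kk\le(eK/k)^k$ and $k!\ge(k/e)^k$,
\[
\frac{\vol P(q)}{\vol B(q)}\le\Big(\frac{4e^2}{\epsilon}\Big(\frac Kk\Big)^{5/2}\Big)^k\le\Big(\frac{eK}{\epsilon k}\Big)^{4k}\le A .
\]
The last step holds because the preceding expression increases in $k$ for $k\le K$. Hence $q$ is central.

\paragraph{Step 3: packing.}
Let $s=\epsilon/3$. In each cell, choose a maximal collection of central points $q'$ for which the sets $q'+sB(q')$ are pairwise disjoint. Each such set occupies at least a fraction $s^r/A$ of the cell, so at most $As^{-r}$ points are chosen. Let $\calU$ be the union of these collections. By the bound on sign vectors,
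\[
|\calU|\le(2eK/r)^r\,A\,(3/\epsilon)^r .
\]
For any central $q$, maximality gives $q'\in\calU$ such that $q+sB(q)$ meets $q'+sB(q')$. Then $(1-s)|q'_i|\le(1+s)|q_i|$, and so $|q_i'|\le(1+\epsilon)|q_i|$, for all $i$. For the point of Step~1 this gives
\[
\|q'\|_w^2\le(1+\epsilon)^3\min_F\|u\|_w^2\le(1+7\epsilon)\min_F\|u\|_w^2 .
\]
Replacing $\epsilon$ by $\epsilon/7$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

The map $\phi\mapsto(\ip{a_i}{\phi})_{i\le K}$ is injective, so it sends $\{\phi:\ip x\phi=1\}$ onto an affine subspace of dimension $d-1$. For $j\ge0$, let $\Phi_j$ be the preimage of the list of Theorem~\ref{thm:list} with $\epsilon=4^{-j}$. Put $\Psi_0=\Phi_0$ and $\Psi_j=\Phi_j-\Phi_{j-1}$ for $j\ge1$, and define
\[
\ell_j=\log\big(2^{j+2}|\Psi_j|/\delta\big)\le C(j+1)\big(\kappa(d-1)+\log(2/\delta)\big),\qquad\lambda_j=2^j\sqrt{v\ell_j}.
\]
With $S_t=\sum_{s\le t}a_{I_s}\varepsilon_s$ and $\|\psi\|_{V_t}^2=\psi^\top V_t\psi$, the mixture
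\[
\sum_{j\ge0}\frac{1}{2^{j+2}|\Psi_j|}\sum_{\psi\in\Psi_j}\sum_{\pm}\exp\Big(\pm\lambda_j\ip\psi{S_t}-\tfrac12\lambda_j^2\|\psi\|_{V_t}^2\Big)
\]
is a nonnegative supermartingale with initial value one. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}
|\ip\psi{S_t}|\le\tfrac12\lambda_j\|\psi\|_{V_t}^2+\ell_j/\lambda_j\qquad\text{for all $t$, $j$ and }\psi\in\Psi_j .
\label{eq:links}
\end{equation}

On this event, fix $t$ with $\sigma_t^2\le v$, and let $\phi^\star=V_t^+x/\sigma_t^2$. Since $V_t\phi^\star$ is a multiple of $x$, every feasible $\phi$ in \eqref{eq:dual} satisfies
\[
\|\phi\|_{V_t}^2=\sigma_t^{-2}+\|\phi-\phi^\star\|_{V_t}^2 .
\]
Theorem~\ref{thm:list}, with $w_i=N_i(t)$, thus provides $\phi_j\in\Phi_j$ such that $\|\phi_j-\phi^\star\|_{V_t}\le2^{-j}/\sigma_t$. The vectors $\psi_0=\phi_0$ and $\psi_j=\phi_j-\phi_{j-1}$ satisfy $\psi_j\in\Psi_j$ and $\|\psi_j\|_{V_t}\le3\cdot2^{-j}/\sigma_t$. As $S_t$ lies in the range of $V_t$, we have $\ip{\phi_j}{S_t}\to\ip{\phi^\star}{S_t}$. Hence, by \eqref{eq:links},
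\[
|\ip x{\widehat\theta_t}-\mu|=\sigma_t^2|\ip{\phi^\star}{S_t}|
\le\sum_{j\ge0}\Big(\tfrac92\,4^{-j}\lambda_j+\frac{v\ell_j}{\lambda_j}\Big)
=\tfrac{11}2\sum_{j\ge0}2^{-j}\sqrt{v\ell_j}.
\]
The bound on $\ell_j$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Put $q=\Lambda^2s^2$, $J=\min\{j\ge0:2^{j+2}>q\}$ and $c_j=\Lambda s^22^{-j-1}$. Let $\clip_c$ denote projection onto $[-c,c]$. Define functions $T_j$ of $2^j$ observations by $T_0(z)=z$ and, for blocks $z,z'$ of length $2^j$,
\[
T_{j+1}(z,z')=T_j(z)+\clip_{c_j}\Big(\frac{T_j(z')-T_j(z)}2\Big).
\]
Set $\widehat m_n=T_j(Z_1,\dots,Z_{2^j})$ with $j=\min(J,\lfloor\log_2n\rfloor)$. If $j=J$, then $\widehat m_n=\widehat m_\infty$. Otherwise
\[
|\widehat m_n-\widehat m_\infty|\le\sum_{i\ge j}c_i=\Lambda s^22^{-j}\le2\Lambda s^2/n .
\]

Each $T_j$ commutes with translations, so assume $m=0$. Let $M_j$ be the moment generating function of $T_j$. We show by induction on $j\le J$ that
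\begin{equation}
M_j(\alpha\Lambda)\le e^{u_j\alpha^2}\quad\text{for }|\alpha|\le1,\qquad\text{where }u_j=q2^{-j-1}+2 .
\label{eq:mgf}
\end{equation}
This suffices because $u_J<4$. The case $j=0$ is the sub-Gaussian assumption.

Let $j<J$, let $U,U'$ be independent copies of $T_j$, and put $S=(U+U')/2$ and $W=(U'-U)/2$. Then $T_{j+1}=S-\sgn(W)(|W|-c_j)_+$. The pairs $(S,W)$ and $(S,-W)$ have the same law, so
\[
M_{j+1}(\alpha\Lambda)=\E\big[e^{\alpha\Lambda S}\cosh\big(\alpha\Lambda(|W|-c_j)_+\big)\big].
\]
For $z\ge0$ we have $\cosh(\alpha z)-1\le\alpha^2(\cosh z-1)\le\alpha^2e^z/2$. The hyperbolic cosine in the last display is therefore at most $1+\alpha^2e^{-\Lambda c_j}\cosh(\Lambda W)$. By independence and \eqref{eq:mgf},
\begin{align*}
M_{j+1}(\alpha\Lambda)&\le M_j\big(\tfrac\alpha2\Lambda\big)^2+\alpha^2e^{-\Lambda c_j}M_j\big(\tfrac{\alpha+1}2\Lambda\big)M_j\big(\tfrac{\alpha-1}2\Lambda\big)\\
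&\le e^{u_j\alpha^2/2}\big(1+\alpha^2e^{u_j/2-\Lambda c_j}\big).
\end{align*}
Since $j<J$, we have $u_j/2=q2^{-j-2}+1\le q2^{-j-1}=\Lambda c_j$. The right-hand side is thus at most $e^{(u_j/2+1)\alpha^2}=e^{u_{j+1}\alpha^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:cv}}

Let $\calU$ be the list of Theorem~\ref{thm:list} for $F=\{u:\sum_iu_ia_i=x\}$ and $\epsilon=1$. Put
\[
\ell'=\log(2|\calU|/\delta)\le C\ell,\qquad g=\ell'+4\sqrt{K\ell'},\qquad\Lambda=\sqrt{g/(4v)} .
\]
For $u\in\calU$ and each $i$ with $u_i\neq0$, multiply the stream of responses of action $i$ by $u_i$, and apply Proposition~\ref{prop:stable} with $s=|u_i|$. Denote the resulting statistics by $\widehat m^{u,i}_n$. Sums over $i$ below run over these indices.

The limits $\widehat m_\infty^{u,i}$ are functions of independent streams, whether or not the design observes enough responses to compute them. Hence $R_u=\sum_i\widehat m^{u,i}_\infty-\mu$ satisfies
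\[
\Pr(|R_u|>g/\Lambda)\le2\exp(-\alpha g+4K\alpha^2)\qquad\text{for all }\alpha\in[0,1].
\]
With $\alpha=\min\big(1,\sqrt{\ell'/(4K)}\big)$, this is at most $2e^{-\ell'}$. So, with probability at least $1-\delta$, $|R_u|\le g/\Lambda$ for all $u\in\calU$.

If $\sigma_t^2\le v$, then \eqref{eq:primal} and Theorem~\ref{thm:list}, with $w_i=1/N_i(t)$, give some $u\in\calU$ with $\sum_iu_i^2/N_i(t)\le2v$. In particular, $N_i(t)\ge1$ whenever $u_i\ne0$. Take the first such $u$ in a fixed ordering, and set $\widehat\mu_t=\sum_i\widehat m^{u,i}_{N_i(t)}$. On the event above,
\[
|\widehat\mu_t-\mu|\le2\Lambda\sum_i\frac{u_i^2}{N_i(t)}+|R_u|\le4\Lambda v+\frac g\Lambda=4\sqrt{vg},
\]
which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:seed}}

Let $k=\lfloor(D-1)/3\rfloor$. In both constructions below, one \emph{tuning} coordinate equals $\pm h_0$ under $\pi_\pm$, where $h_0>0$ can be taken arbitrarily small. Unused coordinates are zero.

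\paragraph{Part (i) when $\ell>4k$ or $k\ell<640^2$.}
Here $D\le C\ell$, so it suffices to obtain $\Delta^2\ge cv\ell$. Let the target be the tuning coordinate, and pull it $n$ times. Take $v=1/n$, $y_0=0$ and $\Delta=h_0=\sqrt{\ell/(4n)}$. The Kullback--Leibler divergence between $Q_+$ and $Q_-$ is $\ell/2$. By the Bretagnolle--Huber inequality, their overlap is at least $\frac12e^{-\ell/2}\ge e^{-\ell}$.

\paragraph{Part (i) otherwise.}
Put $p=\sqrt{\ell/(16k)}$, so that $p\le1/2$ and $kp\ge160$. Form $k$ triples of coordinates, each consisting of a \emph{main} coordinate and two \emph{flags}, labelled $\lambda=1/2$ and $\lambda=2$. Let $y$ be the indicator of the main coordinates, and let $h>0$ be small. Consider two priors under which the triples are independent:
\begin{itemize}
\item Under $\pi_-$, the main coordinate is zero, and the flags are independent, with flag $\lambda$ distributed as Bernoulli$(p\lambda)$.
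\item Under $\pi_+^0$, draw $Z_i\sim$ Bernoulli$(p)$. The main coordinate is $hZ_i$, and both flags equal $Z_i$.
\end{itemize}
Let $\pi_+$ be $\pi_+^0$ conditioned on $\sum_iZ_i\ge kp/4$. The required separation holds with $y_0=\Delta=hkp/8$.

The design treats the triples in turn. It pulls the main coordinate until the likelihood ratio of mean $h$ against mean $0$ leaves $(1/2,2)$. Let $\tau_i$ be the number of pulls, $W_i$ the final likelihood ratio, and $\lambda_i$ the endpoint crossed. The design then reads flag $\lambda_i$, obtaining a bit $b_i$. If $b_i=0$, it pulls the main coordinate $\lceil1/(ph^2)\rceil$ more times.

By (R), we first work with exact readings. Use as reference measure the law of the stopped path under mean zero, times counting measure on $b_i$. The densities of the path and the bit are then
\[
\begin{array}{c|cc}
&b_i=1&b_i=0\\\hline
\pi_-&p\lambda_i&1-p\lambda_i\\
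\pi_+^0&pW_i&1-p
\end{array}
\]
The remaining observations have the same conditional law under both priors, because $b_i=0$ implies that the main coordinate is zero. Writing $\E_0$ for expectation under mean zero, the $\chi^2$-divergence of the first row from the second is
\[
\E_0\Big[p\,\frac{(\lambda_i-W_i)^2}{W_i}+\frac{p^2(\lambda_i-1)^2}{1-p}\Big]\le8p\,\E_0\sinh^2(O_i/2)+2p^2,
\]
where $O_i=|\log(W_i/\lambda_i)|$. By Lemma~\ref{lem:overshoot}, $O_i$ is dominated by $h|G|+h^2/2$, so the divergence is at most $4p^2$ for small $h$. The densities $q_-$ and $q_+^0$ of the whole ideal transcript therefore satisfy
\begin{equation}
\int q_-^2/q_+^0\le(1+4p^2)^k\le e^{\ell/4}.
\label{eq:chi}
\end{equation}

Consider the event
\[
A=\Big\{\sum_ib_i\ge kp/4,\quad\sum_ib_i/\tau_i\le640\,kph^2\Big\}.
\]
Under $\pi_-$, the sum $\sum_ib_i$ is binomial with mean at least $kp/2$. By Chebyshev's inequality, the first condition fails with probability at most $8/(kp)\le0.05$.

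For the second condition, let $z\ge3$. During the first $1/(h^2z)$ pulls, the drift of the log-likelihood ratio is at most $1/6$ in absolute value, and $\log2-1/6>1/2$. The Gaussian maximal inequality gives $\Pr_0\big(1/(h^2\tau_i)\ge z\big)\le2e^{-z/8}$. This bound is trivial for $z<3$, so $\E_0[1/\tau_i]\le16h^2$. Under $\pi_-$ and given the path, $b_i=1$ with probability at most $2p$. By Markov's inequality, the second condition fails with probability at most $32/640=0.05$. Thus $\int_Aq_-\ge0.9$.

On $A$ we have $\sigma^2\le v:=641\,kph^2$. Under $\pi_+^0$ we have $b_i=Z_i$, so conditioning on $\sum_iZ_i\ge kp/4$ can only increase the density on $A$. Lemma~\ref{lem:overlap}, \eqref{eq:chi} and $\ell\ge\log4$ now give
\[
\int_A\min(q_-,q_+)\ge0.405\,e^{-\ell/4}\ge1.1\,e^{-\ell}.
\]
Removing the appended bits cannot decrease the overlap on $\{\sigma^2\le v\}$. Hence (i) holds in the real experiment once the readings are long enough. Finally, $\Delta^2/v=kp/(64\cdot641)\ge c\sqrt{k\ell}\ge c(\ell+\sqrt{D\ell})$, since $\ell\le4k$ and $D\le6k$.

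\paragraph{Part (ii).}
Let $\xi$ be a uniform sign, draw the parameter from $\pi_\xi$, and let $X=\log(dQ_+/dQ_-)$ in the real experiment. This variable is finite. By (i), the event $\{\sigma^2\le v,\ \xi X\le0\}$ has probability at least $e^{-\ell}/2$.

Continue by pulling the tuning coordinate until $|X|\le\eta$. These pulls do not increase $\sigma$. Given $\xi$, the process $\xi X$ is a random walk with $\Normal(2h_0^2,4h_0^2)$ steps, so it reaches $[0,\infty)$ almost surely. If $h_0$ is small, then by Lemma~\ref{lem:overshoot} its first position there is in $[0,\eta]$ with probability at least $1/2$, whatever its nonpositive starting point. A tie therefore occurs eventually with probability at least $e^{-\ell}/4$. Stopping at a sufficiently late deterministic deadline leaves probability at least $e^{-\ell}/5$. \qed

\subsection{Proof of Proposition~\ref{prop:amplify}}

Take the basic instance of Proposition~\ref{prop:seed} with the given $D$ and $\ell$ and with $\eta=(\log2)/m$, continued as in (ii). It ends in a tie with probability at least $3/M$.

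Unused coordinates and actions can always be added. It therefore suffices to construct an instance of dimension at most $d$ in which the number of actions exceeds the dimension by at most $K-d$. We identify each action with the linear function of the parameter that it measures.

\paragraph{Step 1: actions and target.}
The parameter consists of $m$ blocks. Each action involves one block, and $\mu$ is the sum of $m$ block targets. Fix integers $n_1<\dots<n_M$ and numbers $\gamma_M>\dots>\gamma_1>0$, to be chosen in Step~4, and let $\calT=\{\pm\sqrt{n_j}:j\le M\}$.

A block has coordinates $\zeta\in\R^D$ and $\chi\in\R$, each of which is an action. It also has a \emph{switch}, whose form depends on the hypothesis.
\begin{enumerate}
\item[(a)] There is one further coordinate $f$, with the $2M$ actions $f-t\ip y\zeta$, $t\in\calT$. The block target is $f$. To \emph{select} $t$ is to pull the action indexed by $t$.
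\item[(b)] There are $2M$ further coordinates $f=(f_t)_{t\in\calT}$, each of which is an action, and there is one more action, $\sum_tf_t-\ip y\zeta$. The block target is $\sum_ttf_t$. To \emph{select} $t$ is to pull all of these actions except $f_t$.
\end{enumerate}
In case (a), a block has dimension $D+2$ and $2M-1$ additional actions. In case (b), it has dimension $D+1+2M$ and one additional action.

Let $z$ be the vector of means of the switch actions that are pulled when $t$ is selected. In both cases $z$ is an invertible linear image of $f$ plus a linear function of $\zeta$, and
\begin{equation}
\text{block target}=\ip{c_t}{z}+t\ip y\zeta
\label{eq:switch}
\end{equation}
for a known vector $c_t$. In case (b), this is the identity
\[
\sum_{t'}t'f_{t'}=\sum_{t'\ne t}(t'-t)f_{t'}+t\Big(\sum_{t'}f_{t'}-\ip y\zeta\Big)+t\ip y\zeta .
\]

\paragraph{Step 2: prior.}
Draw a uniform sign $\omega$, common to all blocks. Independently in each block, draw independent uniform signs $\xi_1,\dots,\xi_M$, independent vectors $\zeta^j\sim\pi_{\xi_j}$, and $f\sim\Normal(0,\Gamma^2I)$. Set
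\[
\zeta=\sum_{j=1}^M\frac{\zeta^j}{\sqrt{n_j}},\qquad\chi=\sum_{j=1}^M\gamma_j\,\omega\xi_j .
\]
Note that the scales of $\zeta$ decrease with $j$, while those of $\chi$ increase.

\paragraph{Step 3: design.}
In each block, the design runs stages $j=1,2,\dots$. At stage $j$ it has already read $\zeta^1,\dots,\zeta^{j-1}$, and it simulates the basic design on $\zeta^j$. One simulated pull consists of averaging $n_j$ real pulls, subtracting the known contribution of the earlier scales, and multiplying by $\sqrt{n_j}$.

If the simulation does not end in a tie, the design reads $\zeta^j$ and moves to the next stage. If it does, call the block \emph{tied} and put $J=j$. The design then pulls $\chi$ to read the signs $\omega\xi_J,\dots,\omega\xi_M$. It sets $\varsigma=\omega\xi_J$ and selects $t=\varsigma\sqrt{n_J}$. If none of the $M$ stages ends in a tie, it selects $t=\sqrt{n_M}$.

We bound $\sigma_\tau^2$ by using the representation \eqref{eq:switch} in \eqref{eq:primal}. In a tied block, the term $t\ip y\zeta$ contributes at most $v$, because the counts are at least $n_J$ times those of the simulation. In an untied block the same holds if the last reading is long enough. The selected switch actions are pulled often enough to contribute at most $v$ as well. Hence $\sigma_\tau^2\le2mv$ on every transcript.

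\paragraph{Step 4: the ideal experiment.}
Consider the experiment with the following modifications:
\begin{itemize}
\item all readings are exact;
\item the responses in stage $j$ are generated without the terms of $\zeta$ of index greater than $j$;
\item the responses from $\chi$ are generated without its terms of index less than $J$;
\item given $t$, the vector $z$ is a centred Gaussian, independent of all earlier variables, and it is revealed. The block target is defined by \eqref{eq:switch}.
\end{itemize}
We choose the parameters in the following order. Take $n_1=1$. Given $n_1,\dots,n_j$, choose the reading length of stage $j$ by (R). Then, by (P), choose $n_{j+1}$ so large that all later terms have a negligible effect on that stage. This is possible because their sum is $O(M/\sqrt{n_{j+1}})$, whatever the later choices. We also take $n_{j+1}$ large enough that
\begin{equation}
\sqrt{n_j}\sum_{i>j}\frac{|\ip y{\zeta^i}|}{\sqrt{n_i}}\le\frac\Delta2 .
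\label{eq:tail}
\end{equation}
Next take $\gamma_M=1$. Given $\gamma_M,\dots,\gamma_j$, choose by (R) the number of pulls used to read the signs of index at least $j$, and then choose $\gamma_{j-1}$ small by (P). We also require $\gamma_{j-1}\le\gamma_j/3$, so that different sign vectors give different values. Finally, choose the number of switch pulls, and then $\Gamma$ by (F).

In this way the joint laws of the target and the transcript in the real and ideal experiments can be made to differ by at most $0.1$ in total variation.

\paragraph{Step 5: the common sign remains hidden.}
We work in the ideal experiment, where the blocks are independent given $\omega$. Stages without a tie carry no information about $\omega$, and neither does $z$. In a tied block, the signs $\omega\xi_j$ with $j>J$ are uniform and independent of $\omega$ and of the other observations.

It remains to consider the simulated transcript $T$ of stage $J$ and the sign $\varsigma$. Given $\omega$, their joint density is $\frac12q_{\omega\varsigma}(T)$, where $q_\pm$ are the densities of $Q_\pm$. Since $T$ is a tie, the likelihood ratio between the two values of $\omega$ lies in $[e^{-\eta},e^\eta]$. The product over all blocks lies in $[1/2,2]$. Each value of $\omega$ therefore has posterior probability at least $1/3$.

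\paragraph{Step 6: the common sign moves the target.}
In an untied block, the target is a function of the ideal observations, and we call this value the \emph{centre} of the block. In a tied block, define the centre as
\[
\ip{c_t}z+t\sum_{j<J}\frac{\ip y{\zeta^j}}{\sqrt{n_j}}+\varsigma y_0 ,
\]
which is also a function of the ideal observations. By \eqref{eq:switch}, \eqref{eq:tail} and $\omega\varsigma=\xi_J$,
\[
\omega\,(\text{block target}-\text{centre})\ge\xi_J\big(\ip y{\zeta^J}-y_0\big)-\frac\Delta2\ge\frac\Delta2 .
\]
A block is untied with probability at most $(1-3/M)^M\le e^{-3}<0.05$. By Markov's inequality, at least $m/2$ blocks are tied with probability at least $0.9$. On this observable event, the sum $\bar\mu$ of the centres satisfies $\omega(\mu-\bar\mu)\ge m\Delta/4$.

By Step~5, any estimator satisfies $\omega(\widehat\mu-\bar\mu)\le0$ with conditional probability at least $1/3$. Thus $|\widehat\mu-\mu|\ge m\Delta/4$ with probability at least $0.3$ in the ideal experiment, and at least $0.2>\delta$ in the real one. The latter bound then holds for some fixed parameter. Since $\sigma_\tau^2\le2mv$,
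\[
\beta(d,K,\delta)\ge\frac{(m\Delta/4)^2}{2mv}=\frac{m\Delta^2}{32v}\ge c\,m\big(\ell+\sqrt{D\ell}\,\big).
\]

If $m=1$, the coordinate $\chi$ can be omitted. Take $\varsigma=1$, and let $\xi_J$ play the role of $\omega$ when the block is tied. Each of its values has posterior probability at least $1/3$ by the definition of a tie, so Step~6 applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $r=K-d$ and $L_0=\log\binom{K-1}{d-1}=\log\binom{K-1}{r}$.

\paragraph{Upper bound.}
Let $k=\min(d-1,r)$. We claim that $\kappa(k)\le4L_0$. This is clear if $k=0$. Otherwise $\rho=(K-1)/k\ge2$, so $eK/k\le2e\rho\le\rho^4$, while $L_0\ge k\log\rho$.

If $K\ge2d$, then $k=d-1$, and Theorem~\ref{thm:ls} gives $\beta\le CL$. If $K<2d$, then $k=r$, and Theorem~\ref{thm:cv} gives $\beta\le C(L+\sqrt{dL})$.

\paragraph{Lower bound in terms of $\delta$.}
Apply Proposition~\ref{prop:seed}(i) with $D=d$ and $\ell=\log(2/(5\delta))$, leaving the other $r$ actions unused. Here $\ell\ge\log4$ and $\ell\ge0.6\log(1/\delta)$. On each transcript, an estimator is at distance at least $\Delta$ from the target throughout the support of at least one of the two priors. The probabilities of $\{\sigma^2\le v,\ |\widehat\mu-\mu|\ge\Delta\}$ under the two priors thus sum to at least $e^{-\ell}>2\delta$. Hence
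\begin{equation}
\beta\ge\Delta^2/v\ge c\Big(\log(1/\delta)+\sqrt{d\log(1/\delta)}\Big).
\label{eq:lowdelta}
\end{equation}

\paragraph{Lower bound in terms of $L_0$.}
It remains to prove that $\beta\ge c(L_0+\sqrt{dL_0})$. We may assume $d\ge2$ and $r\ge1$, since otherwise $L_0=0$.

Suppose first that $r\ge120d$. Apply Proposition~\ref{prop:amplify}(a) with $D=1$, $m=\max(1,\lfloor d/3\rfloor)$ and $M=\lfloor r/(2d)\rfloor\ge60$. This gives $\beta\ge c\,d\log(eK/d)$. That suffices, because both $d$ and $L_0$ are at most $d\log(eK/d)$.

Now suppose that $r<120d$. Then $L_0\le K\le121d$, so it is enough to prove $\beta\ge c\sqrt{dL_0}$. If $d<240$, this follows from \eqref{eq:lowdelta}. Otherwise apply Proposition~\ref{prop:amplify}(b) with
\[
m=\min\big(r,\lfloor d/240\rfloor\big),\qquad M=\Big\lfloor\frac d{4m}\Big\rfloor\ge60,\qquad D=\Big\lfloor\frac d{2m}\Big\rfloor-1 .
\]
We obtain
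\[
\beta\ge c\,m\sqrt{D\log(M/15)}\ge c\sqrt{d\,m\log(d/m)} .
\]
If $m=r$, then $L_0\le r\log(2ed/r)\le Cm\log(d/m)$. If $m=\lfloor d/240\rfloor$, then $L_0\le121d\le Cm\log(d/m)$. In both cases $\beta\ge c\sqrt{dL_0}$. Together with \eqref{eq:lowdelta}, this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:cs}}

For each $j\in\mathbb Z$, put $v_j=2^j$ and $\delta_j=\delta/(4(1+|j|)^2)$, so that $\sum_j\delta_j\le\delta$. Apply Theorem~\ref{thm:ls} if $K\ge2d$, and Theorem~\ref{thm:cv} otherwise, with each pair $(v_j,\delta_j)$. At time $t$, use the estimator whose index satisfies $v_j/2<\sigma_t^2\le v_j$. For this index,
\[
\log(1/\delta_j)\le C\big(\log(1/\delta)+\log(1+|\log\sigma_t|)\big).
\]
A union bound over $j$ and the inequality $\kappa(\min(d-1,K-d))\le4L_0$ give the result. \qed

\end{document}
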